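# WHICH SOLUTIONS MAKE THE OPTIMAL REGULARIZATION PARAMETER INSENSITIVE TO THE LOSS FUNCTION?

Claude

*Autonomous unpublished manuscript*

*Key Words and Phrases: deconvolution; method of regularization; optimal smoothing parameter; regular variation; Mercerian theorem.*

## ABSTRACT

Wahba and Wang compared the regularization parameters that minimize predictive and solution mean square error when the Fourier coefficients of the solution obey a power law. We ask what agreement between these parameters implies about the solution. We use the Fourier sequence form of periodic deconvolution, with kernel coefficients asymptotic to $k^{-\beta}$, $\beta>0$, a penalty of order $m$, and any nonzero square integrable solution. For $m>1/4$ we characterize the solutions for which the predictive parameter has bounded inefficiency for solution error. For $m>1/2$ we show that, with at most one exceptional value, a positive finite limit for the ratio of the two parameters forces a power law. The squared coefficients must behave like $k^{-2\alpha}$, on average and up to a slowly varying factor, with $\alpha$ determined by the limit. The exception occurs exactly when $m\ne1$, at $\alpha=(m+1)/2$, where there are log-periodic counterexamples. The ratio tends to one if and only if the power law holds with $\alpha=m$.

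## 1. INTRODUCTION

Suppose that the periodic convolution

$$g(t)=\int_0^1h(t-s)f(s)\,ds \tag{1.1}$$

is observed with noise at $n$ points, and that $f$ is estimated by least squares with a penalty proportional to $\lambda\int(f^{(m)})^2$. Write $\lambda_P$ for the parameter that is best for estimating $g$, and $\lambda_S$ for the one that is best for estimating $f$. Generalized cross validation (GCV) aims at $\lambda_P$ (see Li [8]), although one usually wants $\lambda_S$.

Wahba and Wang [13] took the Fourier coefficients to satisfy $f_k\asymp k^{-\alpha}$ and $h_k\asymp k^{-\beta}$. For $m>1/4$ and $\alpha>1/2$ they found that

$$\lambda_P\asymp\lambda_S\asymp n^{-(m+\beta)/(\alpha+\beta)}\quad\text{if }\alpha<2m+\beta+\tfrac12,$$

and that $\lambda_P=o(\lambda_S)$ otherwise. Lukas [9] obtained a similar dichotomy for the expected GCV parameter, for more general operators and a specified class of solutions. Li and Werner [7] showed that minimizing an unbiased estimate of predictive risk gives minimax rates for solution error over source sets. For spectral cut-off, Jahn and Kirilin [5] showed that GCV comes within a constant of the best solution error with high probability, without any self-similarity of $f$.

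For the method of regularization, these results start from an assumed class of solutions. We start from agreement of the parameters and determine the class. Say that $f$ has *index* $\alpha$ if, for some slowly varying function $\ell$ and every $u>1$,

$$\sum_{t<k\le ut}f_k^2\sim\ell(t)\int_t^{ut}s^{-2\alpha}ds,\qquad t\to\infty. \tag{1.2}$$

In the sequence model of Section 2, let $|h_k|\sim k^{-\beta}$ with $\beta>0$, and let $f\neq0$ be square integrable. Sections 3 and 5 give the following.

Suppose $m>1/4$, and put $T(t)=\sum_{k>t}f_k^2$. Then $\lambda_P$ attains the best solution error up to a constant factor if and only if $T>0$ and

$$\liminf_{t\to\infty}T(ut)/T(t)>u^{-(4m+2\beta)}\quad\text{for some }u>1.$$

Suppose $m>1/2$. There is an explicit decreasing function $c$, with $c(m)=1$, such that every positive finite limit of $\lambda_P/\lambda_S$ equals $c(\alpha)$ for some $\alpha\in[\frac12,2m+\beta+\frac12)$. For these $\alpha$,

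$$\lambda_P/\lambda_S\to c(\alpha)\iff f\text{ has index }\alpha,$$

except when $\alpha=(m+1)/2\neq m$. In that case the forward implication is false, but the exponent of $n$ found in [13] is still forced. We prove these statements for general pairs of Sobolev losses in the ranges given below, and show that a third loss removes the exception.

Results that deduce regular variation from a comparison are called Mercerian. The closest are those of Drasin and Shea [4], Jordan [6], and the ratio theorems of Bingham and Inoue [2]; see also [1, Chapter 5]. We borrow their plan of rescaling to obtain a convolution equation. Those theorems compare transforms at all large arguments. Here only the global minimizers of two risks are compared, and minimizers may jump over long ranges of $\lambda$. Sections 4 and 5 deal with this by analytic continuation and a downward induction on $n$.

## 2. THE SEQUENCE MODEL AND TWO BASIC LEMMAS

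Ignoring aliasing, as in [13], and keeping all frequencies, we observe

$$Y_k=h_kf_k+\sigma n^{-1/2}e_k,\qquad k=1,2,\ldots,$$

where the $e_k$ are uncorrelated with mean 0 and variance 1. All our results concern this model. Assume $\sigma>0$, $m>0$, $\beta\ge0$, $h_k\ne0$ and $|h_k|\sim k^{-\beta}$. The estimate and its risks are

$$\hat f_k=\frac{h_kY_k}{h_k^2+\lambda k^{2m}},\qquad \mathrm{MSE}_i(\lambda)=E\sum_kw_{ik}(\hat f_k-f_k)^2,\quad i=1,2,$$

with positive weights $w_{ik}\sim k^{\gamma_i}$. Throughout,

$$-2\beta\le\gamma_1<\gamma_2<4m+2\beta-1,\qquad 0<\sum_kk^{\gamma_2}f_k^2<\infty. \tag{2.1}$$

Prediction error has $\gamma=-2\beta$, solution error has $\gamma=0$, and error in the $l$th derivative has $\gamma=2l$. Let $\lambda_i$ be any global minimizer of $\mathrm{MSE}_i$, and define the inefficiency $I_i(\lambda)=\mathrm{MSE}_i(\lambda)/\mathrm{MSE}_i(\lambda_i)$.

Put

$$r=2(m+\beta),\quad p_i=\frac{\gamma_i+2\beta+1}{r},\quad p=p_1,\quad q=p_2,\quad\theta=q-p,$$

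so that $0<p<q<2$. Also put

$$\varepsilon=\varepsilon_n=\sigma^2/n,\quad x=\log(1/\lambda),\quad y_k=\log(k^{2m}/h_k^2)=r\log k+o(1),$$

$$b(u)=(1+e^{-u})^{-2},\qquad G(s)=\Gamma(1+s)\Gamma(2-s)=G(1-s).$$

Multiplying $\mathrm{MSE}_i$ by $r/G(p_i)$ gives $R_i(x)=B_i(x)+\varepsilon V_i(x)$, where

$$B_i(x)=\frac r{G(p_i)}\sum_kw_{ik}f_k^2\,b(y_k-x),\qquad V_i(x)=\frac r{G(p_i)}\sum_k\frac{w_{ik}h_k^{-2}}{(1+e^{y_k-x})^2}.$$

We have $0<-B_i'\le2B_i$, $0<V_i'\le2V_i$ and $B_i(\infty)=0$. Approximating the sum for $V_i'$ by a beta integral gives

$$V_i'(x)\sim e^{p_ix},\qquad V_i(x)\sim e^{p_ix}/p_i,\qquad x\to\infty. \tag{2.2}$$

Hence $\inf R_i\to0$, and $x_i(n)=\log(1/\lambda_i)$ exists for large $n$ and tends to infinity. Adding the minimizing inequalities for two sample sizes shows that $x_i(n)$ is nondecreasing.

Define

$$\mu_i=\sum_krw_{ik}f_k^2e^{-p_iy_k}\delta_{y_k},\quad K_i(u)=\frac{2e^{(2+p_i)u}}{G(p_i)(1+e^u)^3},\quad E_i(x)=\int K_i(y-x)\,\mu_i(dy).$$

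Then $B_i'(x)=-e^{p_ix}E_i(x)$ and $|E_i'|\le4E_i$. The equation $R_i'=0$ gives

$$E_i(x_i(n))\sim\varepsilon_n. \tag{2.3}$$

The transform of $K_i$ is

$$\kappa_i(\zeta)=\int K_i(u)e^{-\zeta u}du=\frac{G(p_i+1-\zeta)}{G(p_i)},\qquad p_i-1<\operatorname{Re}\zeta<2+p_i.$$

For both $i$, the $k$th mass of $\mu_i$ is $(r+o(1))k^{-2\beta-1}f_k^2$. Set

$$a=\frac{\alpha+\beta}{m+\beta}.$$

The substitution $x=r\log t$, $y=r\log(k/t)$ shows that $f$ has index $\alpha$ if and only if, for some positive function $U$,

$$\mu_1(\,\cdot+x)/U(x)\to e^{-ay}dy\quad\text{vaguely as }x\to\infty. \tag{2.4}$$

The same limit then holds for $\mu_2$. We may take $U(x)$ proportional to $\mu_1((x,x+1])$, so that $U(x+s)/U(x)\to e^{-as}$. By [1, Theorems 1.5.2 and 1.5.6], this convergence is locally uniform, and for each $\eta>0$ we have Potter's bound

$$U(x+s)/U(x)\le2e^{-as+\eta|s|}\quad\text{when }x\text{ and }x+s\text{ are large}. \tag{2.5}$$

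In the two lemmas below we assume $q<1$, that is, $\gamma_2<2m-1$. For $0<a<2+p$ define

$$d=d(a)=\frac1a\log\frac{\kappa_2(a)}{\kappa_1(a)},\qquad K(u)=K_1(u)-K_2(u-d).$$

The transform of $K$ is $D(\zeta)=\kappa_1(\zeta)-e^{-d\zeta}\kappa_2(\zeta)$. Put $a_*=(1+p+q)/2$, and call $a$ *resonant* if $a=a_*\ne1$.

**Lemma 1:**

(i) The function $d$ has negative derivative, maps $(0,2+p)$ onto $\mathbb R$, and vanishes at 1. The only zero of $D$ in $[0,2+p)$ is $a$, and it is simple.

(ii) If $a$ is not resonant, $D$ has no other zero on the line $\operatorname{Re}\zeta=a$. If $a$ is resonant, $D(a+i\omega)=0$ for arbitrarily large $\omega$.

(iii) If $a$ is resonant, $K$ changes sign exactly once, from positive to negative.

**Proof:** (i) On $(-1,2)$ the function

$$\chi(s)=(\log G)''(s)=\sum_{j\ge0}\big[(1+s+j)^{-2}+(2-s+j)^{-2}\big]$$

is convex and symmetric about $1/2$. Its minimum is $\pi^2-8$, and its maximum on $[0,1]$ is $\pi^2/3-1<2(\pi^2-8)$.

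Let $\Lambda(z)=\log G(q+z)-\log G(p+z)$ for $-1-p<z\le1$. Then $\Lambda'(z)=\int_p^q\chi(s+z)ds$ is positive and convex, and $\Lambda'(0)\le2\Lambda'(z)$. With $z=1-a$ we have $d=(\Lambda(z)-\Lambda(0))/(1-z)$. Its derivative in $z$ has the sign of

$$(1-z)\Lambda'(z)+\Lambda(z)-\Lambda(0).$$

This is positive for $z\ge0$. For $z<0$, convexity bounds it below by

$$(1+|z|)\Lambda'(z)-\tfrac12|z|\big(\Lambda'(z)+\Lambda'(0)\big)\ge(1-\tfrac12|z|)\Lambda'(z)>0.$$

Since $\Lambda(1)>\Lambda(0)$, we have $d(0+)=\infty$ and $D(0)\ne0$. The pole of $G$ at $-1$ gives $d(a)\to-\infty$ as $a\to2+p$. The remaining assertion follows from

$$D(\zeta)=\kappa_1(\zeta)\big[1-e^{\zeta(d(\zeta)-d(a))}\big],\qquad0<\zeta<2+p.$$

(ii) By conjugation it suffices to take $\omega>0$. If $D(a+i\omega)=0$, then $|G(s+i\omega)|/G(s)$ has the same value at $s=p+1-a$ and at $s=q+1-a$. The product formula for $\Gamma$ gives

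$$-2\log\frac{|G(s+i\omega)|}{G(s)}=\sum_{j\ge0}\Big[\log\Big(1+\frac{\omega^2}{(1+s+j)^2}\Big)+\log\Big(1+\frac{\omega^2}{(2-s+j)^2}\Big)\Big].$$

This is strictly convex in $s$ and symmetric about $1/2$. The two values of $s$ therefore sum to 1, which means $a=a_*$.

Now let $a=a_*$ and $s=(1-\theta)/2\in(0,\frac12)$. Then $e^{ad}=G(p)/G(q)$ and

$$G(p)D(a+i\omega)=G(s-i\omega)-e^{-id\omega}G(s+i\omega).$$

An argument of $G(s-i\omega)$ is

$$\phi(\omega)=\sum_{j\ge0}\Big[\arctan\frac\omega{1+s+j}-\arctan\frac\omega{2-s+j}\Big].$$

Since $1+s<2-s<2+s$, comparison with a telescoping sum gives $0<\phi<\pi/2$. The zeros are the solutions of $d\omega+2\phi(\omega)\in2\pi\mathbb Z$. There are none if $d=0$, and there are arbitrarily large ones if $d\ne0$.

(iii) The derivative of $\log[K_2(u-d)/K_1(u)]$ is

$$\theta+3\big[(1+e^{-u})^{-1}-(1+e^{d-u})^{-1}\big].$$

For $d\ge0$ this is at least $\theta$. For $d<0$ it is at least $\theta-3|d|/4$. In the latter case $a>1$, and $|(\log G)'|\le1$ on $[0,1]$, so $|d|=a^{-1}|\log(G(p)/G(q))|<\theta$. Thus the ratio always increases from 0 to $\infty$. ∎

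**Lemma 2:** Let $A\ge0$, and let $\mu$ be a nonnegative measure with $\int_{y<0}e^{(2+p)y}\mu(dy)<\infty$ and $\sup_{y\ge0}\mu([y,y+1])<\infty$. Put

$$P(x)=\int K_1(y-x)\mu(dy)+Ae^{-(2+p)x},\qquad Q(x)=\int K_2(y-x)\mu(dy). \tag{2.6}$$

Suppose $P(0)=1$ and $P(x)=Q(x+d(a))$ for all $x$. Then

$$|\log P(x)+ax|\le C_0\quad\text{for all }x, \tag{2.7}$$

where $C_0$ depends only on $p$ and $q$. If $a$ is not resonant, then $A=0$ and $\mu(dy)=e^{-ay}dy/\kappa_1(a)$.

**Proof:** *Case I: $a$ is not resonant.* We use the classical splitting into half-line transforms (see [11, Chapter XI]). Applying $\partial_x+2+p$ to the equation removes $A$ and gives

$$\int J(y-x)\mu(dy)=0,\qquad J=(2+p)K-K'.$$

The leading term of $K_1$ at $-\infty$ cancels. Since $3+p>2+q$, we obtain $|J(u)|\le C\min(e^{(q-1)u},e^{(2+q)u})$. The transform $\hat J(\zeta)=(2+p-\zeta)D(\zeta)$ is therefore analytic in the strip $q-1<\operatorname{Re}\zeta<2+q$. Its only zero in $[0,2+p]$ is $a$, because $\hat J(2+p)=2/G(p)$.

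Let $M_+(\zeta)$ and $M_-(\zeta)$ be the integrals of $e^{\zeta y}\mu(dy)$ over $y\ge0$ and $y<0$. They converge for $\operatorname{Re}\zeta<0$ and $\operatorname{Re}\zeta\ge2+p$, respectively. Put

$$H(x)=\int_{y\ge0}J(y-x)\mu(dy)=-\int_{y<0}J(y-x)\mu(dy).$$

The first expression is $O(e^{-(q-1)x})$ and the second is $O(e^{-(2+q)x})$. So $\tilde H(\zeta)=\int H(x)e^{\zeta x}dx$ is analytic in the strip. By Fubini's theorem, within the strip,

$$\tilde H=\hat JM_+\quad(\operatorname{Re}\zeta<0),\qquad\tilde H=-\hat JM_-\quad(\operatorname{Re}\zeta>2+p).$$

The Laplace transform of a nonnegative measure on a half-line is singular at its abscissa of convergence, when that is finite [14, Chapter II, Theorem 5b]. Hence $M_+$ converges for $\operatorname{Re}\zeta<a$, and $M_-$ converges for $\operatorname{Re}\zeta>a$.

By Lemma 1, $\tilde H/\hat J$ joins $M_+$ and $-M_-$ into one function, analytic in the plane except for at most a simple pole at $a$. Subtract the principal part $\rho/(a-\zeta)$ and call the resulting entire function $\Psi$. Since $|M_\pm(\zeta)|\le M_\pm(\operatorname{Re}\zeta)$,

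$$|\Psi(\zeta)|\le C\big(1+|\operatorname{Re}\zeta-a|^{-1}\big).$$

On the circle $|\zeta-a|=L$, Newman's multiplier $1+(\zeta-a)^2/L^2$ (see [10]) has modulus $2|\operatorname{Re}\zeta-a|/L$. Its product with $\Psi$ is thus bounded there, uniformly in $L\ge1$. The maximum principle, with $L\to\infty$, shows that $\Psi$ is bounded. It tends to zero along the positive axis, so $\Psi=0$.

Uniqueness of Laplace transforms gives $\mu(dy)=\rho e^{-ay}dy$. The original equation then gives $A=0$, and $P(0)=1$ determines $\rho$. In particular $P(x)=e^{-ax}$.

*Case II: $a$ is resonant.* Let $N(u)=e^{au}\int_{-\infty}^uK(s)e^{-as}ds$. This is positive by Lemma 1(iii) and $D(a)=0$. It is asymptotic to $K_1(u)/(2+p-a)$ at $-\infty$ and to $K_2(u-d)/(a+1-q)$ at $+\infty$. Thus $N(u)\asymp K_1(u)+K_2(u-d)$, and

$$W(x)=\int N(y-x)\mu(dy)+\frac{Ae^{-(2+p)x}}{2+p-a}\asymp P(x)+Q(x+d)=2P(x),$$

with constants depending only on $p$ and $q$. From $N'-aN=K$ we get $W'+aW=Q(\cdot+d)-P=0$. So $W(x)=W(0)e^{-ax}$, which proves (2.7). ∎

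## 3. OPTIMALITY UP TO A CONSTANT UNDER TWO NORMS

A sequence of parameters is *weakly optimal* for loss $i$ if $I_i$ is bounded along it. This notion comes from Davies and Anderssen [3] and is the one used in [13]. In this section we assume only (2.1). Put

$$T(t)=\sum_{k>t}k^{\gamma_2}f_k^2,\qquad\nu=4(m+\beta)-(\gamma_2-\gamma_1)=r(2-\theta).$$

**Theorem 1:** The following are equivalent.

(A) Some sequence of parameters is weakly optimal for both losses.

(B) There is a constant $C$ such that $I_2(\lambda)\le CI_1(\lambda)^{q/p}$ for all $\lambda>0$ and all large $n$.

(C) $T$ is positive, and $\liminf_{t\to\infty}T(ut)/T(t)>u^{-\nu}$ for some $u>1$.

These conditions are necessary for $\lambda_1\asymp\lambda_2$. They are also sufficient if $\limsup_{t\to\infty}T(ut)/T(t)<1$ for some $u>1$.

**Proof:** Put $F(t)=\sum_{k\le t}k^{\gamma_2+\nu}f_k^2$. We first show, by a standard argument (compare [1, Chapter 2]), that (C) is equivalent to

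$$F(t)=O(t^\nu T(t)). \tag{3.1}$$

Let $S(t)=F(t)+t^\nu T(t)=\nu\int_0^ts^{\nu-1}T(s)ds$. Under (C), $t^\nu T(t)$ eventually grows by a fixed factor greater than one when $t$ is multiplied by $u$. Summing a geometric series gives (3.1). Conversely, (3.1) gives $S(t)\asymp t^\nu T(t)$ and $tS'(t)/S(t)\ge\eta>0$ for almost all large $t$. Then $S(ut)\ge u^\eta S(t)$, which gives (C) for large $u$.

With $t=e^{x/r}$ we have $b(y_k-x)\asymp\min(1,(k/t)^{2r})$. Therefore

$$B_2(x)\asymp t^{-\nu}\sum_{k\le t}(k/t)^{r\theta}k^{\gamma_2+\nu}f_k^2+T(t),$$

$$e^{\theta x}B_1(x)\asymp t^{-\nu}F(t)+\sum_{k>t}(t/k)^{r\theta}k^{\gamma_2}f_k^2.$$

So (3.1) implies $B_2(x)\asymp T(t)$ and

$$B_1(x)=O(e^{-\theta x}B_2(x)). \tag{3.2}$$

Conversely, (3.2) gives $t^{-\nu}F(t)\le C[u^{-r\theta}t^{-\nu}F(t)+T(t/u)]$, with $C$ independent of $u>1$. For large $u$ the first term on the right can be absorbed, and (3.1) follows from $F(t/u)\le F(t)$. Thus (C) is equivalent to (3.2).

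Let $z=z(n)$ solve $B_2(z)=\varepsilon e^{qz}$. Then $z(n)\to\infty$ with bounded increments, and monotonicity of $B_2$ and $V_2$ gives $\min R_2\asymp\varepsilon e^{qz}$.

*(C) implies (B).* For any $x$, (3.2) gives $R_1(x)\le I_1R_1(z)\le CI_1\varepsilon e^{pz}$, where $I_1=I_1(e^{-x})$. By (2.2), $V_2(x)\le CI_1^{q/p}e^{qz}$. Splitting the sum for $B_2$ at $y_k=z$ gives

$$B_2(x)\le Ce^{\theta z}B_1(x)+4B_2(z)\le CI_1\varepsilon e^{qz}.$$

This proves (B). Taking $\lambda=\lambda_1$ in (B) gives (A).

*(A) implies (C).* Let $x=x(n)$ be weakly optimal for both losses. The variance term of $R_2$ forces $x\le z+O(1)$. Hence

$$B_1(z)\le CB_1(x)\le C'R_1(z+L)$$

for every $L>0$, with $C'$ independent of $L$. Splitting at $y_k=z$ again,

$$B_1(z+L)\le4e^{-2L}B_1(z)+Ce^{-\theta z}B_2(z).$$

Fix $L$ with $4C'e^{-2L}\le1/2$. Then $B_1(z)=O(\varepsilon e^{pz})$, which is (3.2) at the points $z(n)$. These points have bounded gaps and each $\log B_i$ is Lipschitz, so (3.2) holds for all large $x$.

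Finally, $\log R_2$ is Lipschitz in $x$, uniformly in $n$, so $\lambda_1\asymp\lambda_2$ implies (A). Under (C), both $x_1$ and $x_2$ are weakly optimal for loss 2. Thus $x_i\le z+O(1)$ and $T(e^{x_i/r})\le CT(e^{z/r})$. The additional assumption on $T$ then gives $x_i\ge z-O(1)$, so $\lambda_1\asymp\lambda_2$. ∎

For prediction and solution error, $\nu=4m+2\beta$. When $f_k\asymp k^{-\alpha}$, condition (C) reads $2\alpha-1<4m+2\beta$, the boundary found in [13].

The decay exponent alone does not decide the matter. For $\alpha>1/2$, let $f_k^2=k^{1-2\alpha}$ when $k$ is a factorial, and $f_k=0$ otherwise. Then $T(t)=t^{1-2\alpha+o(1)}$, but $T(j!)/T(j!/u)\to0$ for every $u>1$. So (C) fails for every $m$.

## 4. LOCAL BEHAVIOR OF THE OPTIMAL λ

From now on we assume $\gamma_2<2m-1$.

**Lemma 3:** Suppose $x_2(n)-x_1(n)\to d(a)$. Let $n_j\to\infty$ be such that $x_1(n_j)-x_1(\lfloor n_j/2\rfloor)$ is bounded. If $n_j/n_j'\to\tau\in(1,\infty)$, then

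$$\limsup_j\big|x_1(n_j)-x_1(n_j')-a^{-1}\log\tau\big|\le C_1,\qquad C_1=C_0/a. \tag{4.1}$$

If $a$ is not resonant, then also

$$\mu_1(\,\cdot+x_1(n_j))/\varepsilon_{n_j}\to e^{-ay}dy/\kappa_1(a)\quad\text{vaguely}. \tag{4.2}$$

**Proof:** The hypotheses pass to subsequences, so it suffices to obtain the conclusions along a subsequence. Write $\xi_j=x_1(n_j)$ and

$$\mu_{ij}=\frac{\mu_i(\,\cdot+\xi_j)}{\varepsilon_{n_j}},\qquad P_j(x)=\frac{E_1(\xi_j+x)}{\varepsilon_{n_j}},\qquad Q_j(x)=\frac{E_2(\xi_j+x)}{\varepsilon_{n_j}}.$$

*Compactness.* By (2.3), $P_j(0)\to1$. Since $\xi_j$ is a global minimizer, for $x\ge0$,

$$\int_0^xe^{ps}P_j(s)ds=\frac{B_1(\xi_j)-B_1(\xi_j+x)}{\varepsilon_{n_j}e^{p\xi_j}}\le e^{-p\xi_j}V_1(\xi_j+x)\le Ce^{px}.$$

Together with $|P_j'|\le4P_j$, this bounds $P_j$ uniformly on $[0,\infty)$. Since $K_1$ is bounded below on $[0,1]$, we get $\mu_{1j}([y,y+1])\le C$ for $y\ge0$.

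The measures $K_1(y)\mu_{1j}(dy)$ thus have bounded mass and are tight at $+\infty$. Along a subsequence they converge weakly on $[-\infty,\infty)$ to $K_1(y)\mu(dy)+A\delta_{-\infty}$, where $\mu$ satisfies the growth conditions of Lemma 2. The function $K_1(y-x)/K_1(y)$ is bounded and continuous in $y$, with limit $e^{-(2+p)x}$ at $-\infty$. Therefore $P_j\to P$, with $P$ as in (2.6), and $P(0)=1$.

Next, $\mu_{2j}\le C\mu_{1j}$, and the ratio of their masses tends to 1 uniformly on compact sets. The kernel $K_2$ is $o(K_1)$ at $-\infty$ and decays exponentially at $+\infty$. Hence $Q_j\to Q$. Both convergences are locally uniform, by the derivative bounds.

*The limiting equation.* Fix $v\in(1,2)$. By monotonicity, $x_1(\lfloor n_j/v\rfloor)-\xi_j$ is bounded. By (2.3), any limit point $s$ of this sequence satisfies

$$P(s)=v=Q(s+d).$$

Different values of $v$ give different values of $s$. So $P-Q(\cdot+d)$ has uncountably many real zeros. It is analytic in $|\operatorname{Im}x|<\pi/2$, since $|1+e^u|\ge(1+e^{\operatorname{Re}u})/\sqrt2$ when $|\operatorname{Im}u|<\pi/2$. It therefore vanishes identically, and Lemma 2 applies. This proves (4.2).

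*No long jumps.* Let $s_j=x_1(n_j')-\xi_j$, which is nonpositive for large $j$. By (2.7) there is $L_0$ such that $P\ge2\tau$ on $(-\infty,-L_0]$. Choose $L>L_0$ with

$$\int_{-L}^{-L_0}e^{ps}P(s)ds>\tau e^{-pL_0}/p.$$

For large $j$ this gives

$$B_1(\xi_j-L)>B_1(\xi_j-L_0)+\varepsilon_{n_j'}V_1(\xi_j-L_0).$$

No point to the left of $\xi_j-L$ can then minimize $R_1$ at sample size $n_j'$. So $s_j$ is bounded. Its limit points satisfy $P(s)=\tau$, and (2.7) gives (4.1). ∎

## 5. CONVERGENCE OF THE RATIO OF THE OPTIMAL λ's

The values of $\alpha$ corresponding to $a=2+p$ and $a=a_*$ are

$$\bar\alpha=2(m+\beta)+\frac{\gamma_1+1}2,\qquad\alpha_*=\frac{m+\beta+1}2+\frac{\gamma_1+\gamma_2}4.$$

For prediction and solution error they are $2m+\beta+\frac12$ and $(m+1)/2$. By (2.1), an index of $f$ is at least $(\gamma_2+1)/2$, which corresponds to $a=q$. For $(\gamma_2+1)/2\le\alpha<\bar\alpha$ define

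$$c(\alpha)=e^{d(a)}=\left[\frac{G(p)\,G(q+1-a)}{G(q)\,G(p+1-a)}\right]^{1/a}.$$

By Lemma 1, $c$ is strictly decreasing, $c(m)=1$, and $c(\alpha)\to0$ as $\alpha\to\bar\alpha$.

**Theorem 2:** Assume (2.1) and $\gamma_2<2m-1$.

(A) Suppose $f$ has index $\alpha<\bar\alpha$. Then $\lambda_1/\lambda_2\to c(\alpha)$. If also $\alpha>(\gamma_2+1)/2$, then

$$I_2(\lambda_1)\to\frac qa\,c(\alpha)^{a-q}+\Big(1-\frac qa\Big)c(\alpha)^{-q}. \tag{5.1}$$

(B) Suppose $\lambda_1/\lambda_2$ has a positive finite limit. Then the limit is $c(\alpha)$ for a unique $\alpha\in[(\gamma_2+1)/2,\bar\alpha)$, and

$$\lambda_1=n^{-\frac{m+\beta}{\alpha+\beta}+o(1)}. \tag{5.2}$$

Unless $\alpha=\alpha_*\ne m$, the solution $f$ has index $\alpha$. In particular, $\lambda_1/\lambda_2\to1$ if and only if $f$ has index $m$.

(C) Suppose $\alpha_*\ne m$. There are arbitrarily large $\Omega$ such that

$$f_k=k^{-\alpha_*}\cos(\Omega\log k)$$

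has no index, although $\lambda_1/\lambda_2\to c(\alpha_*)$.

(D) Suppose a third loss is given, with $\gamma_2<\gamma_3<2m-1$ and $\sum k^{\gamma_3}f_k^2<\infty$. Then $\lambda_1/\lambda_2$ and $\lambda_1/\lambda_3$ both have positive finite limits if and only if $f$ has an index less than $\bar\alpha$.

Part (A) is a routine refinement of the power law calculations in [13] and [9]. The substance of the theorem is in (B)–(D).

**Proof:**

(A) By (2.4) and (2.5), for large $x$ and all real $s$,

$$\mu_i([x+s,x+s+1])\le CU(x)e^{-as+\eta|s|}.$$

Here we also use that the support of $\mu_i$ is bounded below. Since $p_i-1<a<2+p_i$, dominated convergence with small $\eta$ gives

$$E_i(x)\sim\kappa_i(a)U(x). \tag{5.3}$$

By (2.3), $U(x_2)/U(x_1)\to\kappa_1(a)/\kappa_2(a)=e^{-ad}$. Potter's bound shows that $x_2-x_1$ is bounded, and locally uniform convergence then gives $x_2-x_1\to d$.

If $a>q$, then (2.5) also gives

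$$B_2(x)=\int_x^\infty e^{qs}E_2(s)ds\sim\frac{e^{qx}E_2(x)}{a-q}.$$

Consequently, locally uniformly in $s$,

$$\frac{R_2(x_2+s)}{\varepsilon e^{qx_2}}\to\frac{e^{(q-a)s}}{a-q}+\frac{e^{qs}}q.$$

Dividing the value at $s=-d$ by the value at $s=0$ gives (5.1).

(B) By Lemma 1, $x_2-x_1\to d(a)$ for a unique $a\in(0,2+p)$. Fix an integer $v\ge2$ and put

$$\Delta(n)=x_1(n)-x_1(\lfloor n/v\rfloor),\qquad C_2=\frac{\log v}{\min(a,p)}+2C_1+1,$$

$$\mathcal N=\{n:\Delta(n)\le C_2\}.$$

Since $\varepsilon V_i(x_i)\to0$, for large $n$ we have

$$x_i(n)\le p_i^{-1}\log n. \tag{5.4}$$

Summing $\Delta$ over the powers of $v$ shows that $\mathcal N$ is infinite.

Lemma 3 applies to every sequence tending to infinity in $\mathcal N$. Use it with $\tau=v$ and $\tau=v^2$. There is then $n_0$ such that every $n\in\mathcal N$ with $n\ge n_0$ satisfies

$$|\Delta(n)-a^{-1}\log v|\le C_1+1,\qquad\Delta(\lfloor n/v\rfloor)\le a^{-1}\log v+2C_1+1. \tag{5.5}$$

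The second inequality shows that $\lfloor n/v\rfloor\in\mathcal N$.

We may therefore start at an arbitrarily large member of $\mathcal N$ and iterate $n\mapsto\lfloor n/v\rfloor$ until we fall below $n_0$. The resulting chain stays in $\mathcal N$. Every large integer $n$ lies between consecutive terms of such a chain, with $\log n/\log v+O(1)$ steps below it. Monotonicity of $x_1$ and (5.5) give

$$\limsup_{n\to\infty}\Big|\frac{x_1(n)}{\log n}-\frac1a\Big|\le\frac{C_1+1}{\log v}.$$

Letting $v\to\infty$ proves (5.2). Then (5.4) with $i=2$ gives $a\ge q$.

Now suppose $a$ is not resonant, and take $v=2$. The chains show that every large real $x$ is within $C_2$ of $x_1(n)$ for some $n=n(x)\in\mathcal N$, and $n(x)\to\infty$. By (4.2), condition (2.4) holds with

$$U(x)=\varepsilon_ne^{-a(x-x_1(n))}/\kappa_1(a).$$

So $f$ has index $\alpha$. The last assertion follows from this and (A), since $a=1$ is never resonant.

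(C) Let $a=a_*$, which lies in $(q,2+p)$. By Stirling's formula, $\kappa_1(a+i\omega)$ decays exponentially in $\omega$. Lemma 1(ii) therefore supplies arbitrarily large $\omega$ with

$$D(a+i\omega)=0,\qquad|(a+i\omega)\kappa_1(a+i\omega)|<a\kappa_1(a). \tag{5.6}$$

Take $\Omega=r\omega/2$. Then $f_k^2=\frac12k^{-2\alpha_*}(1+\cos(r\omega\log k))$, and approximation of sums by integrals gives

$$E_j(x)=Z_j(x)+o(e^{-ax}),\qquad j=1,2,$$

$$Z_j(x)=\tfrac12\operatorname{Re}\big[\kappa_j(a)e^{-ax}+\kappa_j(a+i\omega)e^{-(a+i\omega)x}\big].$$

Since $D$ vanishes at both $a$ and $a+i\omega$, we have $Z_2(x+d)=Z_1(x)$. By (5.6), $Z_1(x)\asymp-Z_1'(x)\asymp e^{-ax}$. Now (2.3) gives $Z_1(x_1)\sim Z_1(x_2-d)$, and hence $x_2-x_1\to d$.

Since $\sum_{t<k\le2t}f_k^2\asymp t^{1-2\alpha_*}$, an index of $f$ could only be $\alpha_*$. By (5.3) we would then have $Z_1(x+s)/Z_1(x)\to e^{-as}$ for every $s$. This is false, because $\Gamma$ has no zeros and so $e^{ax}Z_1(x)$ is periodic and nonconstant.

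(D) Sufficiency follows from (A). For necessity, apply (B) to the pairs $(1,2)$ and $(1,3)$. By (5.2) they give the same $\alpha$. Their values of $\alpha_*$ differ, so at least one pair is not exceptional. ∎

We end with some remarks on the two theorems.

Index $m$ is equivalent to slow variation of $t^{-1}\sum_{k\le t}k^{2m}f_k^2$. Thus, in the range of Theorem 2, $\lambda_1/\lambda_2\to1$ fails for every nonzero $f$ with finite penalty. It holds almost surely if the $f_k$ are independent $N(0,k^{-2m})$, by the law of large numbers. This is the prior under which the estimate is a posterior mean (see Wahba [12]). Asymptotic equality of the two parameters therefore requires $f$ to distribute its energy as a draw from that prior does, up to a slowly varying factor.

The cost of unequal parameters can nevertheless be small. For $m=2$ and $\beta=1$, part (A) gives the following limits, which are consistent with the simulation experience reported in [13].

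| $\alpha$ | 1 | 1.5 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\lambda_P/\lambda_S$ | 1.372 | 1.135 | 1 | 0.841 | 0.718 | 0.522 |
| solution inefficiency of $\lambda_P$ | 1.004 | 1.001 | 1 | 1.006 | 1.030 | 1.132 |

Theorem 1 also applies to any data-based $\hat\lambda$ for which $I_1(\hat\lambda)$ is bounded in probability. For such a rule, $I_2(\hat\lambda)$ is bounded in probability if and only if condition (C) of that theorem holds. Sufficiency is its part (B), and boundedness of both inefficiencies with positive probability implies its part (A).

We have not classified all the solutions that produce the exceptional limit. Nor does Theorem 2 cover $\gamma_2\ge2m-1$, where $K_2$ no longer decays at $+\infty$.
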